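# Batch Density Control: The Width Threshold for Global Generative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative optimization asks for a fine-tuned flow or diffusion model that maximizes a non-linear utility of its output law while staying close to a pre-trained model. Flow Density Control reduces this task to ordinary KL-regularized reward fine-tuning, but for non-concave utilities it guarantees only a stationary point. We determine when such a reduction can find a *global* optimum. The deciding resource is the *width*: the number of copies of the model that are fine-tuned jointly.

Consider any bounded utility that can be scored on $k$ samples, with KL weight $\alpha$. We show that two fine-tuning calls of width $\tilde O(k^2/(\alpha\varepsilon))$ give an $\varepsilon$-optimal model, with no assumption on concavity, smoothness or dimension. This width is necessary up to logarithmic factors. Below it, every adaptive scheme needs $e^{\varepsilon/\alpha}$ samples, whatever rewards it uses.

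We also treat other regularizers. Polynomial reductions exist for Wasserstein distances, maximum mean discrepancy and Rényi divergences of order below one. For every Rényi order above one, none exists at any width.

## 1 Introduction

Entropy-regularized control can adapt a pre-trained generative model to a reward defined on single samples [2, 3]. Many design goals, such as risk, coverage or compatibility between designs, depend instead on the whole generated distribution. De Santi et al. [1] formalized these goals as *generative optimization* (GO) and arranged them in a hierarchy of Linear, Convex and General GO. Their algorithm, Flow Density Control (FDC), repeatedly linearizes the objective and passes it to a Linear GO solver.

Their aim was to handle every utility and every divergence with a guarantee. The largest class in their hierarchy has remained out of reach. For general non-concave objectives, the available theorems give stationarity [1, 4]. Later global guarantees rely on concavity [6, 7, 8] or on the one-dimensional structure of tail risk [5, 6]. This leads to the following question.

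> *Can reward fine-tuning be used to solve General GO globally, and what is the least it must be able to do?*

**Our approach.** Several independent copies of a flow model form one flow model on a larger space. On that space, an empirical estimate of a non-linear utility is an ordinary reward. We fine-tune the copies jointly, draw one batch, and freeze part of it. The law of the next copy is then nearly a global optimum. To show that many copies are needed, we hide the optimum among decoys that look the same to every narrow reward.

**Our contributions.**

- *Batch Density Control* (BDC), which solves General GO globally with two Linear GO calls, for every utility that can be scored on samples (Sec. 4 and Theorem 5.1).
- A lower bound for all adaptive schemes that matches the width of BDC in $k$, $\alpha$ and $\varepsilon$, up to a factor $\log^3(1/\varepsilon)$ (Theorem 5.2). In particular, every sample-based single-copy method needs exponentially many samples.
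- A variant that handles prompts and returns an ordinary single-copy fine-tuned model (Theorem 5.3).
- A classification of the divergences proposed in [1]. All admit polynomial reductions except Rényi divergences of order above one (Sec. 6).

## 2 Background and Notation

**General notation.** The sample space $\mathcal X$ is standard Borel, and $\mu$ is the output law of the pre-trained model. We write $[N]=\{1,\dots,N\}$ and $\kappa=\binom k2$. The symbols $\mathrm{KL}$, $H$ and $I$ denote relative entropy, Shannon entropy and mutual information, in natural units.

**Linear fine-tuning.** For a base law $\nu$ and a bounded reward $R$, the maximizer of $\mathbb E_PR-\mathrm{KL}(P\|\nu)$ is
$$\mathrm{Tilt}(\nu,R)\propto e^{R}\,\nu .$$
Solvers such as Adjoint Matching [2] target this law. As in [1], we treat the solver as an oracle.

**Batches as flow models.** If the velocity field $u_t$ generates $\mu$ on $\mathbb R^d$, then $(u_t(x_1),\dots,u_t(x_m))$ generates $\mu^{\otimes m}$ on $\mathbb R^{md}$. Computing $\mathrm{Tilt}(\mu^{\otimes m},R)$ is therefore a Linear GO problem that needs no new pre-training.

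## 3 Formal Problem: Reducing General to Linear Generative Optimization

### 3.1 Utilities that can be scored on samples

Fix $k\ge2$ and a measurable *score* $W:\mathcal X^k\to[0,1]$. We study the problem
$$\mathcal G^*=\sup_p\mathcal G(p),\qquad \mathcal G(p)=\mathcal F(p)-\alpha\,\mathrm{KL}(p\|\mu),\qquad \mathcal F(p)=\int W\,dp^{\otimes k}. \tag{1}$$
Averaging over permutations, we may assume that $W$ is symmetric.

Now suppose that a utility only has a $[0,1]$-valued estimator from $k$ samples whose bias is at most $b$ for every $p$. Taking this estimator as $W$ adds at most $2b$ to our error bounds. Table 1 gives examples.

| Utility | Score $W$ | Bias $b$ |
|---|---|---|
| Mean minus variance of $r$ | $\frac12(r(x)+r(y))-\frac12(r(x)-r(y))^2$ | $0$ |
| Expected batch score (best-of-$k$, diversity, compatibility) | the score itself | $0$ |
| Mean of the upper or lower tail of $r$ of mass $\beta$ | plug-in estimate | $1/(2\beta\sqrt k)$ |
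| $[0,1]$-valued $L$-Lipschitz function of $\mathbb E_p\Phi$ | plug-in estimate | $L/\sqrt k$ |

*Table 1. Here $r$ takes values in $[0,1]$, and $\Phi$ in the unit ball of a Hilbert space. The third row uses that tail means are $1/\beta$-Lipschitz in the $L^1$ distance between distribution functions.*

### 3.2 Fine-tuning schemes and their width

**Definition 1.** A *scheme of width $m$* knows $\mathcal X$, $W$ and $\alpha$, but not $\mu$. At each step it chooses $j\le m$ and any bounded reward $R$ on $\mathcal X^j$, and receives one draw from $\mathrm{Tilt}(\mu^{\otimes j},R)$. Its choices may be adaptive and randomized, and its computation is unrestricted.

After training, the scheme returns a sampler, which may request further draws. Let $\hat p$ be the output law of this sampler given the training run. The *error* is $\mathcal G^*-\mathbb E\,\mathcal G(\hat p)$. The *budget* is the number of points of $\mathcal X$ received during training and one run of the sampler.

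Successive tilts compose into a single tilt. Hence FDC with sample-based first variations is a scheme of width one. So is any method that reweights or selects among samples of $\mu$.

## 4 Algorithm: Batch Density Control

Define the batch reward and the batch objective by
$$U(x_1,\dots,x_m)=\binom mk^{-1}\sum_{|S|=k}W(x_S),\qquad \mathcal J(P)=\mathbb E_PU-\frac{\alpha}{m}\mathrm{KL}(P\|\mu^{\otimes m}).$$
The maximizer of $\mathcal J$ is $\mathrm{Tilt}(\mu^{\otimes m},mU/\alpha)$. Since $\mathcal J(p^{\otimes m})=\mathcal G(p)$, this linear problem is a relaxation of (1).

The marginal law of one copy can be a poor solution, because it averages over competing optima. Freezing part of a batch selects one of them.

> **Algorithm 1: Batch Density Control (BDC)**
>
> 1. **Input:** score $W$, weight $\alpha$, even width $m\ge2k$.
> 2. Fine-tune $m$ copies to obtain $P=\mathrm{Tilt}(\mu^{\otimes m},mU/\alpha)$.
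> 3. Draw $X\sim P$ and, independently, $j$ uniformly from $\{0,\dots,m/2-1\}$.
> 4. Fine-tune $m-j$ copies with the reward $mU(X_1,\dots,X_j,\cdot)/\alpha$.
> 5. **Output:** the first copy of this model.

The output law is $\hat p=P(X_{j+1}\in\cdot\mid X_1,\dots,X_j)$, and the budget is at most $2m$.

## 5 Guarantees: the Width Threshold

**Above the threshold.** The first result also allows an inexact batch solution.

> **Theorem 5.1 (Global optimality).** Let $m\ge2k$ be even and put $\eta=\frac{k(k-1)}{4\alpha m}$. Let $P$ be exchangeable with $\mathcal J(P)\ge\sup\mathcal J-\delta$. Draw $X$ and $j$ as in Algorithm 1, and let $\hat p=P(X_{j+1}\in\cdot\mid X_{\le j})$. Then
> $$\mathcal G^*-\mathbb E\,\mathcal G(\hat p)\le(1+\eta)\,\delta+\eta\big(1+\log(1+1/\eta)\big).$$
> In particular, for $\alpha\le1$ and $\varepsilon\le1/2$, BDC has error at most $\varepsilon$ at width
> $$m=O\!\left(\frac{k^2\log(1/\varepsilon)}{\alpha\varepsilon}\right).$$

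The proof, in Appendix A, rests on a cancellation. The dependence that remains between the unfrozen copies equals the rate at which further freezing raises the KL cost. If much dependence remains, the output therefore has a smaller KL cost than the batch average. This saving offsets the loss in utility.

**Below the threshold.** One might hope to compensate for a smaller width with more iterations or better rewards. The next theorem rules this out.

> **Theorem 5.2 (Width is necessary).** There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $0<\varepsilon\le c$ and $0<\alpha\le\varepsilon/5$. There are a finite space $\mathcal X$, with $\log|\mathcal X|$ polynomial in $k/\alpha$, and a score $W$ such that every scheme with
> $$\text{width}\le\frac{c\,k^2}{\alpha\varepsilon\log^2(1/\varepsilon)}\qquad\text{and}\qquad\text{budget}\le e^{\varepsilon/\alpha}$$
> has error greater than $\varepsilon$ for some $\mu$.

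Together, the two theorems show that the cost of General GO drops from exponential to polynomial at width $\tilde\Theta(k^2/(\alpha\varepsilon))$.

The proof is in Appendix B. The utility is the probability that $k$ samples are mutually compatible. The pre-trained model contains one large compatible set and many decoys. Each decoy has only smaller compatible sets, but it has so many that no narrow reward can favor the large one.

Finiteness of $\mathcal X$ is inessential. Replace its points by known smooth bumps with disjoint supports, and keep $W$ constant on the bumps. Every query can then be simulated on the finite space, and projecting the output back can only decrease the divergence.

**Prompts and explicit rewards.** Suppose that prompts $\xi$ have a fixed law $\rho$ and that the pre-trained model is a kernel $\mu(\cdot\mid\xi)$. Let $W$ score $k$ pairs $z=(\xi,x)$. For a kernel $\pi$, write $\rho\pi$ for the law of $z$, and put
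$$\mathcal G(\pi)=\mathcal F(\rho\pi)-\alpha\,\mathrm{KL}(\rho\pi\|\rho\mu).$$
Draw $m$ independent prompts. Then draw one batch from $\mathrm{Tilt}(\bigotimes_i\mu(\cdot\mid\xi_i),mU/\alpha)$, obtaining pairs $Z_1,\dots,Z_m$. For $k\le s\le m/2$, define
$$g(z)=k\binom{s}{k-1}^{-1}\sum_{S\subset[s],\,|S|=k-1}W(z,Z_S),\qquad \hat\pi(\cdot\mid\xi)=\mathrm{Tilt}\big(\mu(\cdot\mid\xi),\,g(\xi,\cdot)/\alpha\big).$$

> **Theorem 5.3 (A single-copy output).** Let $\alpha,\varepsilon\in(0,1]$, $s=\lceil4k^6/(\alpha\varepsilon)^2\rceil$ and $m\ge256k^2s/(\alpha\varepsilon^2)$. Then $\mathbb E\,\mathcal G(\hat\pi)\ge\sup_\pi\mathcal G(\pi)-\varepsilon$.

The function $g$ is the usual estimate of the first variation of $\mathcal F$. Thus one linearized fine-tuning step suffices for global optimality, provided the first variation is estimated on a jointly fine-tuned batch. The proof is in Appendix C.

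## 6 Guarantees Beyond the KL Divergence

We now take $\mathcal G(p)=\mathcal F(p)-\alpha\mathcal D(p\|\mu)$ for the other divergences $\mathcal D$ proposed in [1].

> **Theorem 6.1 (Divergences that reduce).** Let $\mathcal X=[0,1]^d$ and $\alpha\le1$, and let $W$ be $L$-Lipschitz in each argument, with $L\ge2$. Let $\mathcal D$ be one of:
>
> - a Wasserstein distance of fixed order $q\in[1,\infty)$;
> - a maximum mean discrepancy (MMD) with an $L$-Lipschitz feature map of norm at most one;
> - a Rényi divergence of fixed order $\beta\in(0,1)$.
>
> Then two linear fine-tuning calls achieve error at most $\varepsilon$. Their width and the expected budget are polynomial in $k$, $d$, $\log L$ and $1/\varepsilon$.

These calls fine-tune a uniform base model that receives samples of $\mu$ as prompts.

> **Theorem 6.2 (Divergences that do not).** Let $\mathcal D$ be the Rényi divergence of order $\beta\in(1,\infty]$, and let $0<\alpha\le(1-1/\beta)/250$. There are a finite space with $\log|\mathcal X|=O(1/\alpha)$ and a score with $k=2$ such that every scheme with budget at most $e^{1/(10\alpha)}$, of any width, has error at least $1/10$ for some $\mu$.

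The hard instance can be placed on the vertices of a cube of dimension $O(1/\alpha)$, with a $1$-Lipschitz score. Order one is therefore the exact boundary within the Rényi family. The proofs are in Appendices D and E.

## 7 Related Works

**Fine-tuning for non-linear utilities.** FDC [1] and the dual averaging method of Kawata et al. [4] converge globally for concave utilities and give stationarity otherwise. Wang et al. [5] reduce tail objectives to a threshold search and one fine-tuning call. Bobrin et al. [6] use Fenchel duality for concave utilities, with a separate argument for lower tails. Concavity also underlies the global guarantees of [7, 8]. Moitra et al. [9] study the computational primitives behind KL and Wasserstein alignment. To our knowledge, the width threshold and the Rényi dichotomy are new.

**Batch rewards and mean-field limits.** Joint potentials on batches have been used for guidance [10], and mean-field methods for distributional control at inference time [11]. The law $P$ in Algorithm 1 is a classical mean-field Gibbs measure. Its concentration on optimizers as $m\to\infty$ is a standard consequence of large deviation theory; see [12].

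**Conditioning and de Finetti theorems.** Freezing coordinates to remove correlations is the pinning, or correlation rounding, technique [13, 14]. Jain et al. [15] apply it to free energies, and it underlies the information-theoretic de Finetti theorems of [16, 17]. Appendices A and C build on this technique, with the KL regularizer taking the place of the alphabet size. Theorem 5.3 is also related to subsampling theorems for free games [16, 18].

**Lower-bound techniques.** Our decoys resemble birthday repetition [18]. Lemma B.4 uses a second-moment argument for spread measures, in the spirit of [19]. Appendix E uses a threshold argument similar to that of the isolation lemma [20].

## 8 Conclusion

For utilities that can be scored on samples, General GO reduces to Linear GO once the solver acts on $\tilde\Theta(k^2/(\alpha\varepsilon))$ copies. Below this width, iteration cannot avoid an exponential cost. Polynomial reductions also exist for transport, kernel and low-order Rényi regularizers, but not for arbitrary divergences.

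The results have three limitations. The upper bounds are oracle reductions and do not bound the cost of training a solver in dimension $md$. The lower bounds concern sample access and do not cover methods that inspect network weights or evaluate densities or velocity fields. Finally, a factor $\log^3(1/\varepsilon)$ separates the two width bounds.

## A Proof for Theorem 5.1

Write $m=2s$. For $0\le j<m$, let
$$p_j=P(X_{j+1}\in\cdot\mid X_{\le j}),\qquad a_j=\mathbb E\,\mathrm{KL}(p_j\|\mu),\qquad \bar a=\frac1m\sum_{j<m}a_j .$$
The chain rule gives $\mathcal J(P)=\mathbb E_PU-\alpha\bar a$. Since $\mathcal J(P)\ge\mathcal G^*-\delta\ge-\delta$, we have $\alpha\bar a\le1+\delta$.

**The loss after freezing $j$ samples.** Exchangeability gives $p_j=\mathbb E[p_{j+i}\mid X_{\le j}]$. Hence
$$a_{j+i}-a_j=\mathbb E\,\mathrm{KL}(p_{j+i}\|p_j)\ge0. \tag{2}$$
Put $c_i=a_{i+1}-a_i\ge0$. For $j<s$, the chain rule and (2) give
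$$T_j:=\mathbb E\,\mathrm{KL}\big(P(X_{j+1},\dots,X_{j+k}\mid X_{\le j})\,\big\|\,p_j^{\otimes k}\big)=\sum_{i=0}^{k-1}(a_{j+i}-a_j)=\sum_{l=0}^{k-2}(k-1-l)\,c_{j+l}.$$
Also $\mathbb E_PU=\mathbb E\,W(X_{j+1},\dots,X_{j+k})$. Pinsker's and Jensen's inequalities therefore yield
$$\mathcal J(P)-\mathbb E\,\mathcal G(p_j)\le\sqrt{T_j/2}-\alpha(\bar a-a_j). \tag{3}$$

**Two weighted sums.** Let $\omega_i$ be the coefficient of $c_i$ in $\sum_{j<s}T_j$. Always $\omega_i\le\kappa$. Suppose that $i=s-1+r$ with $r\ge1$. Then $\omega_i=0$ if $r>k-2$. Otherwise, since $s\ge k$,
$$\omega_i\le\binom{k-r}2\le\kappa(1-r/k)\le\kappa(1-r/s).$$
Thus $\omega_i\le\kappa\min\{1,(m-1-i)/s\}$ for all $i$. It follows that
$$\sum_{j<s}T_j\le\frac\kappa s\sum_i(m-1-i)c_i=\frac\kappa s\sum_{j<m}(a_j-a_0)\le2\kappa\bar a. \tag{4}$$
If $c_i$ occurs in $T_j$ with $j<s$, then $j+1\le\min\{i+1,s\}$. Therefore
$$\sum_{j<s}(j+1)T_j\le\kappa\sum_i\min\{i+1,m-1-i\}\,c_i=\kappa\sum_{j<s}(a_{j+s}-a_j)=2\kappa\sum_{j<s}(\bar a-a_j). \tag{5}$$

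**Conclusion.** Note that $\eta=\kappa/(4\alpha s)$. Average (3) over $j<s$, apply (5), and then apply (4):
$$\mathcal J(P)-\mathbb E\,\mathcal G(\hat p)\le\frac1s\sum_{j<s}\Big[\sqrt{T_j/2}-\frac{\alpha(j+1+\eta s)}{2\kappa}T_j\Big]+\eta\alpha\bar a .$$
Since $\sqrt{T/2}-AT\le1/(8A)$ for $A>0$, the right side is at most
$$\eta\sum_{j<s}\frac1{j+1+\eta s}+\eta(1+\delta)\le\eta\log(1+1/\eta)+\eta(1+\delta).$$
Combining this with $\mathcal G^*\le\mathcal J(P)+\delta$ proves the theorem. ∎

## B Proof for Theorem 5.2

Set
$$\lambda=\log\tfrac1\varepsilon,\quad n=\lceil e^{\varepsilon/\alpha}\rceil,\quad s=\Big\lfloor\frac1{9\lambda\alpha}\Big\rfloor,\quad K=\kappa s,\quad J=n^3,\quad M=n^6K^s .$$
Then $n\ge149$ and $\varepsilon\le\alpha\log n\le2\varepsilon$. No query can be wider than the budget, so we may take
$$m=\min\{n,\lfloor ck^2/(\alpha\varepsilon\lambda^2)\rfloor\}.$$
For small enough $c$ we have $s\ge1/(18\lambda\alpha)$ and
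$$n^8(3/4)^s\le\tfrac12,\qquad (2n^7)^m\le e^{Ks/8}. \tag{6}$$
The first inequality holds because $(\log n)/s\le36\varepsilon\lambda$ is small. For the second, $m\log(2n^7)\le16ck^2/(\alpha\lambda)^2$, while $Ks\ge k^2/(36\alpha\lambda)^2$.

### B.1 The combinatorics of a decoy

A *word* is an element of $\Omega=([K]\times\{\pm\})^s$. Each of its $s$ slots holds a *literal* $(l,\pm)$. Two words *clash* in a slot if they hold opposite literals $(l,+)$ and $(l,-)$ there.

Each sign assignment $\sigma\in\{\pm\}^{s\times K}$ defines a clash-free set $\Omega_\sigma$, consisting of the $K^s$ words that agree with it. The first lemma shows that no law on words does much better than the uniform law on such a set.

**Lemma B.1.** Let $p$ be a law on $\Omega$, and let $\mathcal F_0(p)$ be the probability that $k$ independent words from $p$ have no clash. Then
$$\mathcal F_0(p)+\alpha H(p)\le1+\alpha s\log K+\varepsilon .$$

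*Proof.* Let $\varphi(t)=t-t\log t$. This function is concave, increases on $[0,1]$, and has maximum $\varphi(1)=1$. For $0\le b\le a\le1$,
$$\varphi(a)+\varphi(b)-1\le6\lambda ab+\varepsilon. \tag{7}$$
Indeed, if $a\le1/6$, the left side is negative because $2\varphi(1/6)<1$. If $a>1/6$, the tangent at $\varepsilon$ gives $\varphi(b)\le\lambda b+\varepsilon\le6\lambda ab+\varepsilon$.

Let $Z\sim p$. For a literal $z$, put
$$f_i(z)=K\Pr(Z_i=z\mid Z_{<i}),\qquad h_i(z)=\mathbb E\min\{f_i(z),1\}.$$
We have $H(Z_i\mid Z_{<i})=\log K-1+K^{-1}\sum_z\mathbb E\,\varphi(f_i(z))$. Truncating at one can only increase $\varphi$, so Jensen's inequality gives $\mathbb E\,\varphi(f_i(z))\le\varphi(h_i(z))$. Applying (7) to each pair of opposite literals gives
$$H(p)\le s\log K+s\varepsilon+6\lambda\Sigma,\qquad \Sigma=\frac1K\sum_{i,l}h_i(l,+)\,h_i(l,-). \tag{8}$$

Now draw $k$ independent words. In each word, *retain* slot $i$ with probability $\min\{1,1/f_i(Z_i)\}$, using independent coins. Given all earlier slots and coins, the words are independent in slot $i$. Each of them shows any specified retained literal with probability at most $1/K$.

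For each pair of words and each slot, consider the event that both retain the slot and clash there. Let $Y$ count how many of these $\kappa s$ events occur. Then $\mathbb EY=2\kappa\Sigma/K=2\Sigma/s$.

Take two distinct events $E,E'$, with the slot of $E'$ no earlier than that of $E$. One of the two word entries involved in $E'$ is not involved in $E$. Exposing it last within its slot gives $\Pr(E\cap E')\le\Pr(E)/K$. Hence $\mathbb EY^2\le(1+2\kappa s/K)\,\mathbb EY=3\,\mathbb EY$. By the second-moment inequality,
$$1-\mathcal F_0(p)\ge\Pr(Y>0)\ge\frac{2\Sigma}{3s}\ge6\lambda\alpha\Sigma .$$
Combine this with (8) and $\alpha s\le1$. ∎

Although each $\Omega_\sigma$ is much smaller than $M$, the small clash-free sets of words are widely spread.

**Lemma B.2.** For every $j\le m$ there is a law on clash-free $j$-subsets of $\Omega$ such that two independent draws $T,T'$ satisfy $\mathbb E\,M^{|T\cap T'|}\le3$.

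*Proof.* Choose $\sigma$ uniformly, and then choose a uniform $j$-subset $T$ of $\Omega_\sigma$. Let $\sigma',T'$ be an independent copy, and put $\theta=|\Omega_\sigma\cap\Omega_{\sigma'}|/K^s$.

Given $\sigma,\sigma'$, the expected number of $r$-subsets of $T\cap T'$ is at most $\binom jr\theta^r(j/K^s)^r$. Multiplying by $M^r$ and summing over $r$ gives
$$\mathbb E\,M^{|T\cap T'|}\le\mathbb E\,(1+n^7\theta)^m .$$
By the AM–GM inequality, $\theta^{1/s}$ is at most the fraction of the $Ks$ signs on which $\sigma$ and $\sigma'$ agree. Hoeffding's inequality then gives $\Pr(\theta>(3/4)^s)\le e^{-Ks/8}$. By (6), the expectation is at most $e^{1/2}+1\le3$. ∎

### B.2 The instance

Fix a prime $Q\in(s,2s]$. Put $\ell=8m^2\lceil\log_2|\Omega|\rceil$ and $D=2Ks+2\ell$. Define
$$\mathcal Y=\mathbb F_Q^D\times\mathbb F_Q^D,\qquad \mathcal X=[J]\times\mathcal Y .$$
Thus a point consists of a *tag* and a pair $(u,v)$, and $\log|\mathcal X|$ is polynomial in $k/\alpha$.

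The *Gram matrix* of a tuple of points is $(\langle u_a,v_b\rangle)_{a,b}$. Set $W=1$ if the $k$ points have the same tag and zero Gram matrix, and $W=0$ otherwise.

By (6), $M\le|\Omega|$. Our choice of $\ell$ gives $Q^\ell\ge(Q|\Omega|)^{4m^2}$, and so
$$Q^{D/2}\ge4Q^{3m^2}M^m. \tag{9}$$
Choose vectors $y_z\in\mathbb F_Q^\ell$, for $z\in\Omega$, any $2m$ of which are linearly independent. A greedy choice works, since each step excludes at most $(Q|\Omega|)^{2m-1}$ vectors.

Let $e_z\in\{0,1\}^{2Ks}$ indicate the literals of $z$, slot by slot, and let $\bar e_z$ indicate their opposites. With $B$ uniform in $\mathrm{GL}_D(\mathbb F_Q)$, define two kinds of random subset of $\mathcal Y$.

- A **decoy** consists of the points $x_z=\big(B(e_z,y_z,0),\,B^{-\top}(\bar e_z,0,y_z)\big)$ for $z\in\Omega$. Its Gram entries count clashes. Since $Q>s$, an entry vanishes exactly when the two words do not clash.
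- A **planted set** consists of the points $\big(B(0,y_z,0),\,B^{-\top}(0,0,y_z)\big)$ for $M$ fixed words $z$. Its Gram matrix is zero.

Densities below are taken with respect to the uniform probability measure.

**Lemma B.3.** Fix $r\le2m$ distinct indices in a set of either kind, with Gram matrix $G$. The corresponding points are uniform on
$$\mathcal O_G=\{(U,V)\in(\mathbb F_Q^{D\times r})^2:\ \operatorname{rank}U=\operatorname{rank}V=r,\ U^\top V=G\}.$$
On this set, their density lies between $Q^{r^2}$ and $2Q^{r^2}$.

*Proof.* The vectors $y_z$ ensure full rank. For uniformity, it suffices to show that $\mathrm{GL}_D$ acts transitively on $\mathcal O_G$.

Move $U$ to $\binom I0$. Then $V=\binom G{V'}$, with $V'$ injective on $\ker G$. The stabilizer of $U$ acts by $V'\mapsto EG+FV'$, where $E$ is arbitrary and $F$ is invertible. Given another such $V''$, choose $F$ with $FV'=V''$ on $\ker G$. Then $V''-FV'$ vanishes on $\ker G$, so it equals $EG$ for some $E$. This proves transitivity.

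A uniform $U$ has full rank with probability at least $1-Q^{r-D}$. Given such a $U$, the event $U^\top V=G$ has probability $Q^{-r^2}$. Given both, $V'$ has rank $r$ with probability at least $1-Q^{2r-D}$. Hence $\mathcal O_G$ has measure between $Q^{-r^2}/2$ and $Q^{-r^2}$. ∎

### B.3 Decoys imitate the planted set

**Lemma B.4.** Let $1\le j\le m$, and let $\mathcal A$ be any family of $j$-subsets of $\mathcal Y$. Then
$$\Pr(\text{a planted set contains a member of }\mathcal A)\le15\,\Pr(\text{a decoy contains a member of }\mathcal A).$$

*Proof.* Call the left side $\delta$, and assume $\delta>0$. Condition on that event, choose a member of $\mathcal A$ inside the planted set, and order it at random. Let $f$ be the density of the resulting tuple. It is symmetric and is supported on orderings of members of $\mathcal A$ that lie in $\mathcal O_0$.

By Lemma B.3 and a union bound over indices, the $r$-point marginal of $f$ satisfies
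$$f_r\le2M^rQ^{r^2}/\delta\qquad(0\le r\le j). \tag{10}$$
For a decoy $(x_z)$, define $Y=\mathbb E_Tf(x_T)$, with $T$ drawn as in Lemma B.2. If $Y>0$, the decoy contains a member of $\mathcal A$. Lemma B.3 gives $\mathbb EY\ge Q^{j^2}$.

For the second moment, fix $T,T'$ with $|T\cap T'|=r$. There are $2(j-r)^2$ Gram entries between $T\setminus T'$ and $T'\setminus T$. Let $C$ be the event that these entries take their decoy values, and let $\mathbb E_u$ denote expectation over independent uniform points. By Lemma B.3,
$$\mathbb E\,f(x_T)f(x_{T'})\le2Q^{(2j-r)^2}\,\mathbb E_u\big[f(x_T)f(x_{T'})\mathbf 1_C\big].$$
Expand $\mathbf 1_C$ in additive characters. There are $Q^{2(j-r)^2}$ terms, each with a coefficient of modulus $Q^{-2(j-r)^2}$. The trivial character has expectation term $\mathbb E_uf_r^2\le\|f_r\|_\infty$.

Every other term contains a factor $\chi(\langle u_a,v_b\rangle)$, where $\chi$ is a nontrivial character and $a,b$ lie on opposite sides. Fix all variables except $u_a$ and $v_b$. The remaining factors split as $F(u_a)F'(v_b)$, and orthogonality of characters gives
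$$\big|\mathbb E_u\,F(u_a)F'(v_b)\chi(\langle u_a,v_b\rangle)\big|\le Q^{-D/2}\|F\|_2\|F'\|_2 .$$
Averaging over the fixed variables and using Cauchy–Schwarz bounds this by $Q^{-D/2}\,\mathbb E_uf^2\le Q^{-D/2}\|f\|_\infty$.

Now use (9), (10) and the identity $(2j-r)^2-2(j-r)^2+r^2=2j^2$:
$$\mathbb E\,f(x_T)f(x_{T'})\le\frac{4Q^{2j^2}M^r+4Q^{5j^2-D/2}M^j}{\delta}\le\frac{5Q^{2j^2}M^r}{\delta}.$$
Lemma B.2 gives $\mathbb EY^2\le15Q^{2j^2}/\delta$. Therefore $\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge\delta/15$. ∎

### B.4 Adaptive schemes

Choose a tag $b^*\in[J]$ uniformly. Place a planted set under this tag and independent decoys under all other tags. Let $\mu$ be uniform on their union $\mathcal Z\subset\mathcal X$.

**Coupling the oracle.** For each query number $t$ and each tuple $x$ of points of $\mathcal X$, draw an independent standard Gumbel variable $\Gamma_{t,x}$. Answer a query $(j,R)$ with the tuple $x\in\mathcal Z^j$ that maximizes $R(x)+\Gamma_{t,x}$. This tuple has law $\mathrm{Tilt}(\mu^{\otimes j},R)$, and ties have probability zero.

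A *run* consists of training and one use of the sampler. We compare three runs in which tag $b^*$ holds nothing, a decoy, or a planted set. All other randomness is shared.

Condition on the shared randomness, which determines the empty run. Let $\mathcal A_j$ be the family of $j$-sets whose insertion under $b^*$ would change the answer to some query of that run. A tuple that beats an answer uses at most $m$ points. So, whatever is placed under $b^*$, the run receives a point with that tag if and only if the inserted set contains a member of $\mathcal A_1\cup\dots\cup\mathcal A_m$. Otherwise it coincides with the empty run.

**The planted set is missed.** In the decoy run, $b^*$ is independent of everything the scheme sees. The scheme therefore receives this tag with probability at most $n/J$, and outputs it with probability $1/J$.

Apply Lemma B.4 to each $\mathcal A_j$ and average over the shared randomness. The planted run receives the tag with probability at most $15mn/J$. If neither run receives it, their outputs agree. Hence the mass $\vartheta$ that $\hat p$ gives to the planted set satisfies
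$$\mathbb E\,\vartheta\le\frac{15mn+n+1}{J}\le\frac{16}n\le\frac19 .$$

**Conclusion.** A law not supported on $\mathcal Z$ has value $-\infty$. For the other laws, $\mathcal G(p)=\mathcal F(p)+\alpha H(p)-\alpha\log|\mathcal Z|$.

On the planted set, the maximum of $\mathcal F+\alpha H$ is $v=1+\alpha\log M$. For a law on the decoys, apply Lemma B.1 to the law of the underlying word, and allow $\log J$ for the entropy of the tag. This gives
$$\mathcal F+\alpha H\le1+\alpha s\log K+\varepsilon+\alpha\log J=v-3\alpha\log n+\varepsilon\le v-2\varepsilon .$$
Since $W$ vanishes on tuples with mixed tags, a law with planted mass $\vartheta$ has
$$\mathcal F+\alpha H\le v-2\varepsilon(1-\vartheta)+\alpha\log2 .$$
The error, averaged over the random instance, is thus at least $16\varepsilon/9-\varepsilon/5>\varepsilon$. Some fixed $\mu$ has at least this error. ∎

## C Proof for Theorem 5.3

Let $P$ be the law of $(Z_1,\dots,Z_m)$, which is exchangeable. Define $a_j$ and $\bar a$ as in Appendix A, with reference law $\rho\mu$. For each tuple of prompts, the tilt is at least as good as any product kernel. Hence
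$$\mathbb E_PU-\alpha\bar a\ge\sup_\pi\mathcal G(\pi)\ge0,$$
and in particular $\alpha\bar a\le1$.

We claim that, for $1\le r\le k$,
$$\mathbb E\,\mathrm{KL}\big(P(Z_{s+1},\dots,Z_{s+r}\mid Z_{\le s})\,\big\|\,(\rho\hat\pi)^{\otimes r}\big)\le r\Lambda,\qquad \Lambda=\frac{8s}{\alpha m}+\frac{k^4}{8\alpha^2s}. \tag{11}$$
We apply the chain rule, exposing first the $r$ prompts and then the $r$ outputs.

**The prompts.** Relative entropy with respect to a product law is superadditive over disjoint blocks. Conditioning on all prompts and using $\lfloor m/s\rfloor$ blocks of size $s$ gives
$$I(Z_{\le s};\xi_{>s})\le\mathbb E\,\mathrm{KL}\Big(P(X_{\le s}\mid\xi_{\le m})\,\Big\|\,\bigotimes_{i\le s}\mu(\cdot\mid\xi_i)\Big)\le\frac{m\bar a}{\lfloor m/s\rfloor}\le\frac{2s}\alpha .$$
The prompts are independent, and $\xi_{>s}$ contains at least $m/(4r)$ disjoint blocks of size $r$. Superadditivity and symmetry therefore give
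$$I(Z_{\le s};\xi_{s+1},\dots,\xi_{s+r})\le\frac{8rs}{\alpha m}.$$

**The outputs.** Fix $i>s$. Given all other variables, $X_i$ has law $\pi_i=\mathrm{Tilt}(\mu(\cdot\mid\xi_i),g_i/\alpha)$. Here $g_i$ is defined like $g$, with $[m]\setminus\{i\}$ in place of $[s]$. By convexity, the contribution of $X_i$ to (11) is at most the expectation of
$$\mathrm{KL}\big(\pi_i\|\hat\pi(\cdot\mid\xi_i)\big)=\log\int e^{(g-g_i)/\alpha}\,d\pi_i-\frac1\alpha\int(g-g_i)\,d\pi_i .$$

Randomly permute the pairs other than $Z_i$. This preserves the joint law and leaves $g_i$ and $\pi_i$ unchanged. For fixed $z$, the value $g(z)$ is then a function of a uniform $s$-subset. It has mean $g_i(z)$, and swapping one element changes it by at most $k^2/s$.

Expose the subset one element at a time. Each martingale increment lies in an interval of length $k^2/s$, so Hoeffding's lemma gives
$$\mathbb E\,e^{(g(z)-g_i(z))/\alpha}\le e^{k^4/(8\alpha^2s)}.$$
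By Jensen's inequality, the contribution of $X_i$ is at most $k^4/(8\alpha^2s)$. This proves (11).

**Conclusion.** Pinsker's inequality and (11) with $r=k$ give $\mathbb E\,\mathcal F(\rho\hat\pi)\ge\mathbb E_PU-\sqrt{k\Lambda/2}$.

The function $\psi=\alpha\log(d\hat\pi/d\mu)$ takes values in $[-k,k]$. Gibbs' inequality gives $\mathbb E\,\psi(Z_{s+1})\le\alpha a_s$. Thus (11) with $r=1$ yields
$$\alpha\,\mathbb E\,\mathrm{KL}(\rho\hat\pi\|\rho\mu)=\mathbb E\!\int\psi\,d(\rho\hat\pi)\le\alpha a_s+k\sqrt{2\Lambda}.$$
By (2), $a_s\le m\bar a/(m-s)$, so $\alpha a_s\le\alpha\bar a+2s/m$. The total error is therefore at most $2k\sqrt\Lambda+2s/m$. Our choices give $\Lambda\le\varepsilon^2/(16k^2)$ and $2s/m\le\varepsilon/2$, so this is at most $\varepsilon$. ∎

## D Proof for Theorem 6.1

We may assume $\varepsilon\le1/2$. We attach a *mark* to each sample $\xi\sim\mu$ and optimize over the joint law $\pi$ of sample and mark.

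**A general reduction.** Suppose that marks lie in a box in $\mathbb R^{d'}$ with sides at most $C$, where $C\ge1$. Let $\Psi$ be a functional with two properties:

1. It is uniformly within $\varepsilon$ of $\int W'\,d\pi^{\otimes k'}$ for some $W'$ with $|W'|\le C$.
2. Moving every mark by at most $t$ in each coordinate changes it by at most $L't$.

Divide each side of the box into $h=\lceil2+CL'/\varepsilon\rceil$ equal parts. Redrawing a mark uniformly in its cell changes $\Psi$ by at most $\varepsilon$. The resulting kernel has KL divergence at most $d'\log h$ from the uniform kernel.

Apply Theorem 5.3 with prompt law $\mu$, the uniform base kernel and the score $(W'+C)/(2C)$. Use KL weight $\varepsilon/(2Cd'\log h)$ and accuracy $\varepsilon/(2C)$. The output has expected $\Psi$-value at least $\sup\Psi-5\varepsilon$, where the supremum is over laws with first marginal $\mu$. The width is polynomial in $k'$, $C$, $d'$, $\log h$ and $1/\varepsilon$.

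It remains to find such a $\Psi$, with polynomial parameters, and an output law $p_\pi$ satisfying
$$\Psi(\pi)\le\mathcal G(p_\pi),\qquad \sup\Psi\ge\mathcal G^*-O(\varepsilon). \tag{12}$$

**Wasserstein distance and MMD.** The mark is a point $y\in\mathcal X$, and $p_\pi$ is its law. With $\Phi$ the MMD feature map, take respectively
$$\Psi=\mathcal F(p_\pi)-\alpha\big(\mathbb E\|y-\xi\|^q\big)^{1/q},\qquad \Psi=\mathcal F(p_\pi)-\alpha\big\|\mathbb E[\Phi(y)-\Phi(\xi)]\big\| .$$
Then (12) follows from the definitions, and property 2 follows from the triangle inequality. The plug-in estimates of the two penalties have bias at most $\sqrt d\,(k')^{-1/(2q)}$ and $2/\sqrt{k'}$. This gives property 1.

**Rényi divergence of order $\beta<1$.** Recall that
$$\mathcal D(p\|\mu)=-\frac1{1-\beta}\log\int\Big(\frac{dp}{d\mu}\Big)^\beta d\mu,$$
where $dp/d\mu$ is the density of the absolutely continuous part. Put $\theta=\varepsilon/k$ and $B=(\theta\varepsilon)^{-1/(1-\beta)}$. Use marks $(w,v,y)\in[\theta,B]\times[0,1]\times\mathcal X$, and define
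$$p_\pi=\frac{\mathbb E[w\delta_\xi+v\delta_y]}{\mathbb E[w+v]},\qquad \Psi(\pi)=\mathcal F(p_\pi)+\frac\alpha{1-\beta}\log\frac{\mathbb E\,w^\beta}{(\mathbb E[w+v])^\beta}.$$
Since $dp_\pi/d\mu\ge\mathbb E[w\mid\xi]/\mathbb E[w+v]$, Jensen's inequality gives the first half of (12).

For the second half, take any $p$ and let $p'=(1-\theta)p+\theta\mu$. This loses at most $k\theta=\varepsilon$ in utility and does not increase the divergence. Set $w=\min\{(dp'/d\mu)(\xi),B\}$ and $v=1-\mathbb Ew$. Draw $y$ from the normalized remainder $p'-w\mu$, or arbitrarily if $v=0$. Then $p_\pi=p'$, and
$$\int(dp'/d\mu)^\beta\,d\mu-\mathbb E\,w^\beta\le B^{\beta-1}=\theta\varepsilon\le\varepsilon\,\mathbb E\,w^\beta .$$
Hence $\Psi(\pi)\ge\mathcal G(p)-\varepsilon-\varepsilon/(1-\beta)$.

Property 2 holds with $L'=O_\beta(k/\theta+kL\sqrt d)$. For property 1, let $W'$ be $\Psi$ evaluated at the empirical law of $k'$ samples. Its logarithmic term is a Lipschitz function of two bounded means, with polynomial constants. Its bias is therefore at most $\varepsilon/2$ for polynomial $k'$.

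For the utility term, sample $p_\pi$ by rejection. Draw from $\pi$, return $\xi$ with probability $w/(B+1)$ or $y$ with probability $v/(B+1)$, and otherwise repeat. By Markov's inequality,
$$N=\lceil4k(B+1)/(\theta\varepsilon)\rceil$$
trials yield $k$ outputs except with probability $\varepsilon/4$. Moreover, $N$ draws from the empirical law are independent draws from $\pi$ unless an index repeats, which has probability at most $N^2/k'$. The bias is thus at most $\varepsilon/4+N^2/k'$, and property 1 follows.

The same rejection procedure serves as the output sampler. Rescaling $\varepsilon$ completes the proof. ∎

## E Proof for Theorem 6.2

Put $h=1/(4\alpha)$, $J=\lfloor e^{1/(8\alpha)}\rfloor$ and $\mathcal X=[J]\times\{\pm\}$. Let $W=1$ on pairs with the same tag and opposite signs, and $W=0$ otherwise. Then
$$\mathcal F(p)=2\sum_bp(b,+)\,p(b,-)\le\tfrac12 .$$
Let $\mu(b,\pm)\propto e^{\pm h\sigma_b}$. Here $\sigma_{b^*}=0$ for one uniformly chosen tag $b^*$, and the other $\sigma_b$ are independent uniform signs.

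**A good solution must use $b^*$.** The normalizing constant of $\mu$ is at most $2Je^h$. The uniform law on the two points with tag $b^*$ therefore has divergence at most $h+\log J$. Hence $\mathcal G^*\ge\frac12-\frac14-\frac18=\frac18$.

Given $p$, let $\vartheta$ be its mass on tag $b^*$, and let $\theta$ be its mass on the points of weight $e^{-h}$. These points have total $\mu$-mass at most $e^{-2h}$.

- If $\theta\le0.01$, then $\mathcal G(p)\le\mathcal F(p)\le0.02+\vartheta/2$.
- If $\theta>0.01$, data processing gives $\mathcal D(p\|\mu)\ge2h-\frac{\log100}{1-1/\beta}$. Hence $\mathcal G(p)\le\frac{\log100}{250}<0.02$.

In both cases,
$$\mathcal G^*-\mathcal G(p)\ge0.105-\vartheta/2. \tag{13}$$

**The tag $b^*$ is missed.** Use the Gumbel coupling of Appendix B.4, adding to the score of each tuple the logarithm of its unnormalized $\mu$-weight. This score is affine in $\sigma_{b^*}$, and it is constant for tuples that avoid $b^*$. Compare the runs with $\sigma_{b^*}=-1,0,+1$, sharing all other randomness.

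Suppose that neither of the two outer runs receives or outputs the tag $b^*$. We show by induction on queries that all three runs coincide. At each query, both outer runs return the best tuple avoiding $b^*$. This tuple beats every competitor at $\sigma_{b^*}=\pm1$, and hence also at $0$. So the middle run does not output $b^*$ either.

If $\sigma_{b^*}$ is a uniform sign, then $b^*$ is independent of the run. With budget $n$, the tag is then received or output with probability at most $(n+1)/J$. The probabilities for the two outer runs therefore sum to at most $2(n+1)/J$, and so $\mathbb E\,\vartheta\le2(n+1)/J$.

For $n\le e^{1/(10\alpha)}$ and $\alpha\le1/250$, we have $(n+1)/J\le0.005$. By (13), the average error is at least $0.1$, and some fixed $\mu$ has at least this error. ∎
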